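\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\bl}{\bar\lambda}
\newcommand{\hl}{\hat\lambda}
\newcommand{\hL}{\hat\Lambda}
\newcommand{\hG}{\hat\Gamma}
\newcommand{\hU}{\hat U}
\newcommand{\zs}{z^\star}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rem}{rem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A\ignorespaces}

\title{The Statistical Cost of Localisation in Spectral Embedding:\\ Minimax Rates and a Sharp Resolution Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

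\begin{document}
\maketitle

\begin{abstract}
Local Adjacency Spectral Embedding (LASE) re-weights the nodes of a graph so that one region can be represented in few dimensions. Sansford, Whiteley and Rubin-Delanchy bound its mean squared error in terms of the sixth power of the largest weight and the inverse fourth power of an eigengap. We prove a bound that is linear in the largest weight, involves only inverse eigenvalues and relative gaps, has no logarithmic factor and accounts for sparsity. A matching minimax lower bound shows that it is optimal up to an absolute constant. For weights concentrating with variance $\epsilon$ in a $d$-dimensional latent space, we locate the eigengap exactly and compute the limiting error, including its constant. When the edges near the point of interest are noisy, LASE resolves the local geometry if and only if $n\epsilon^{(d+4)/2}\to\infty$, and there is an explicit phase transition at the critical scale.
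\end{abstract}

\noindent\textbf{Keywords:} spectral embedding, latent position model, minimax rates, phase transition, network analysis

\section{Introduction}

Under a latent position model, adjacency spectral embedding (ASE) estimates the leading coordinates of a kernel feature map \citep{tang2013}. The image of that map may need a great many coordinates, even though each small patch of it is nearly flat. \citet{swr2026} exploit this by weighting the nodes before the eigendecomposition. Their method, LASE, spends its few dimensions on the patch where the weights are large, and contains the embedding of an induced subgraph as a special case.

Their two main theorems describe a trade-off. Concentrating the weights reduces the truncation error and creates an eigengap. It also raises the statistical error, because fewer nodes take part and the relevant eigenvalues shrink. So how far can one zoom in? For Gaussian weights of variance $\epsilon$ in three dimensions, their bound certifies an error smaller than the patch itself only when $\epsilon\gg(\log n/n)^{1/14}$, which permits very little localisation.

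In this paper we determine the cost of localisation. In the example just given, the correct condition is $\epsilon\gg n^{-2/7}$. In general, if the edge probabilities are at most $\rho$, the weights have mean one and maximum $w^*$, and the weighted kernel has eigenvalues $\tl_k$, then the optimal mean squared error of an $r$-dimensional embedding has order
\begin{equation}\label{eq:rate}
\frac{\rho w^*}{n}\sum_{k=1}^r\left\{\frac1{\tl_k}+\Big(\frac{\tl_k}{\tl_k-\tl_{r+1}}\Big)^2\right\}.
\end{equation}

\paragraph{Outline and contributions.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} states the results that we improve. Our results are in Section~\ref{sec:main}. Theorem~\ref{thm:upper} shows that LASE attains \eqref{eq:rate}, and Theorem~\ref{thm:lower} shows that no estimator does better in the worst case. To our knowledge this pair of results is new for unweighted ASE as well. Theorem~\ref{thm:gap} gives the localised spectrum to first order. Theorem~\ref{thm:exact} gives the exact asymptotic error of LASE above, at and below the critical amount of localisation. Section~\ref{sec:discussion} discusses what remains open. Proofs are in the appendices.

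\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean, $\ell_2$ or operator norm, $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm, $\|\cdot\|_\star$ for the nuclear norm, and $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue. The positive constants $c,C$ may change from line to line. They are absolute, except in Sections~\ref{sec:gap}--\ref{sec:examples} and the corresponding proofs, where they may depend on the model but not on $n$ or $\epsilon$.

\section{Related Work}\label{sec:related}

The closest work is \citet{swr2026}, with which we compare in detail below. We also draw on four other lines of research.

\paragraph{Spectral embedding with infinite-rank kernels.}
The statistical bound of \citet{swr2026} adapts that of \citet{tang2013}; see \citet{lei2021} for a related analysis with indefinite kernels. \citet{tangcape2025} obtain row-wise expansions for unweighted ASE. Their norm is stronger than ours, but their target is the embedding of the matrix of edge probabilities, so the error from sampling the latent positions does not enter. On a subgraph with $m$ nodes and eigengap of order $\epsilon$, the remainder in their Theorem~1 includes a term of order $1/(m\epsilon^2)$. This is negligible against the patch radius $\sqrt\epsilon$ only if $m\epsilon^{5/2}\to\infty$. We show that the threshold in mean square is $m\epsilon^2\to\infty$.

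\paragraph{Perturbation bounds.}
Random noise can act on eigenvectors through its ratio to the eigenvalue, as opposed to the gap \citep{orourke2018,tranvu2025,liu2026}. Sampling error in covariance operators and kernel matrices is governed by relative gaps \citep{jirakwahl2020,stankewitz2026}. We use both ideas. Our Lemma~\ref{lem:det} treats the two sources of error together, for the scaled embedding, with no condition number and no assumption on the eigenfunctions.

\paragraph{Lower bounds.}
For finite-rank random dot product graphs, minimax bounds are due to \citet{xiexu2020} in Frobenius norm and \citet{yanlevin2023} in two-to-infinity norm. There nothing is truncated, and the second term of \eqref{eq:rate} plays no role. Gap-dependent lower bounds for principal subspaces appear in \citet{wahl2022}. Our proofs use the van Trees argument \citep{gilllevit1995} and Assouad's method \citep{tsybakov2009}.

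\paragraph{Flat limits and spiked matrices.}
\citet{barthelme2021} express the eigenvalues of a kernel matrix on a shrinking finite point set through Schur complements of derivatives of the kernel. Theorem~\ref{thm:gap} is a first-order counterpart for general concentrating measures. The transition in Theorem~\ref{thm:exact} is of the type discovered by \citet{bbp2005}, and we use the resolvent method of \citet{bgn2011}. Such transitions are known for inhomogeneous noise \citep{bcsv2024,ferreira2026} and can be discontinuous \citep{bocchi2026}. What we add is the reduction of LASE to a spiked model and the resulting formula for its error.

\section{Known properties of Local Adjacency Spectral Embedding}\label{sec:background}

The material in this section is from \citet{swr2026}.

\begin{definition}[Weighted latent position model]\label{def:model}
Let $\mu$ be a Borel probability measure whose support is a compact metric space $\mathcal Z$. Let $f:\mathcal Z^2\to[0,\rho]$ be a continuous positive semi-definite kernel, where $0<\rho\le1$. Draw $Z_1,\dots,Z_n$ independently from $\mu$, with $n\ge2$. Given these, the symmetric matrix $\mathbf A$ has zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}\{f(Z_i,Z_j)\}$, $i<j$. The weights are $w_i=w(Z_i)$, where $w\ge0$ is measurable, $\int w\,\mathrm d\mu=1$ and $w^*:=\sup w<\infty$.
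\end{definition}

One may always take $\rho=1$. We do not require $w$ to be continuous or positive, so subgraph embedding is covered.

Let $\phi:\mathcal Z\to\ell_2$ be the Mercer feature map, so that $f(x,y)=\langle\phi(x),\phi(y)\rangle$. Put $\mu_w(\mathrm dx)=w(x)\mu(\mathrm dx)$ and $\cK_w=\int\phi\phi^\top\mathrm d\mu_w$. This operator has eigenvalues $\tl_1\ge\tl_2\ge\cdots$, with sum at most $\rho$, and orthonormal eigenvectors $v_1,v_2,\dots$. Fix $r\le n$ and write
\[
\delta_k:=\tl_k-\tl_{r+1}\quad(k\le r),\qquad \mathbf V_r:=[v_1|\cdots|v_r].
\]
The locally optimal feature map is $\phi_w^{(r)}=\mathbf V_r^\top\phi$ \citep[Thm.~1]{swr2026}, and its truncation error is $\sum_{k>r}\tl_k$. Let $\boldsymbol\Phi_w^{(r)}$ have rows $\phi_w^{(r)}(Z_i)^\top$.

With $\mathbf W=\diag(w_1,\dots,w_n)$, LASE computes the $r$ largest eigenvalues $\boldsymbol\Lambda_w$ of $\mathbf W^{1/2}\mathbf A\mathbf W^{1/2}$ and corresponding orthonormal eigenvectors $\mathbf U_w$. It returns $\hat{\mathbf X}$ satisfying $\mathbf W^{1/2}\hat{\mathbf X}=\mathbf U_w\boldsymbol\Lambda_w^{1/2}$; we replace any negative eigenvalue by zero. The statistical error of an embedding $\mathbf X\in\R^{n\times r}$ is
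\[
\cL(\mathbf X):=\frac1n\min_{\mathbf Q\text{ orthogonal}}\big\|\mathbf W^{1/2}\big(\mathbf X\mathbf Q-\boldsymbol\Phi_w^{(r)}\big)\big\|_F^2,
\]
and we abbreviate $\cL=\cL(\hat{\mathbf X})$. Since $\|\mathbf A\|\le n$ and $\|\phi\|\le1$, we always have $\cL\le4rw^*$.

Theorem~2 of \citet{swr2026} states that, with probability at least $1-2\eta$,
\begin{equation}\label{eq:old}
\cL\le\frac{729\,(w^*)^6\,r\log(n/\eta)}{n\,\delta_r^4}.
\end{equation}
Their Theorem~3 concerns measures $\mu_w$ that concentrate at a point $\zs\in\R^d$ with second moments of order $\epsilon$. Let $d_{\rm loc}$ be the rank of the derivative of $\phi$ at $\zs$. They show that $\sum_{k>d_{\rm loc}+1}\tl_k=o(\epsilon)$, and that $\delta_r=\Omega(\epsilon)$ along some sequence $\epsilon\to0$, for some $r\in\{d_{\rm loc}-1,d_{\rm loc},d_{\rm loc}+1\}$.

\section{The cost of localisation}\label{sec:main}

\subsection{A sharp bound on the statistical error}\label{sec:upper}

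Our first result makes no smoothness or localisation assumption.

\begin{thm}\label{thm:upper}
There are absolute constants $C_0,C$ for which the following holds in the setting of Definition~\ref{def:model}. Let $t\ge1$ and suppose that
\begin{equation}\label{eq:cond}
n\delta_r^2\ge C_0\,\rho w^*t\qquad\text{and}\qquad n\rho\ge w^*\log n .
\end{equation}
Then, with probability at least $1-9e^{-t}$,
\begin{equation}\label{eq:new}
\cL\le C\,\frac{\rho w^*}{n}\sum_{k=1}^r\Big(\frac1{\tl_k}+t\,\frac{\tl_k^2}{\delta_k^2}\Big).
\end{equation}
If $n\delta_r^2\ge3C_0\,\rho w^*\log n$, then $\E\cL$ is at most $C$ times \eqref{eq:rate}.
\end{thm}

The proof is in Appendix~\ref{app:upper}. The weights enter through the effective sample size $n/w^*$. The first term in \eqref{eq:new} comes from the randomness of the edges and does not involve the gap. The second comes from sampling the latent positions.

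To compare with \eqref{eq:old}, take $\rho=1$ and $t=\log(9/\eta)$. The right side of \eqref{eq:new} is then at most $Cw^*n^{-1}(r/\delta_r+t/\delta_r^2)$. When \eqref{eq:cond} fails, the right side of \eqref{eq:old} exceeds a constant multiple of the trivial bound $4rw^*$. Thus Theorem~\ref{thm:upper} implies \eqref{eq:old}, up to the constant, for every $n$. It also gives a bound for individual nodes: if ties are broken symmetrically in the labels, exchangeability yields $\E[w_i\|\mathbf Q^\top\hat X_i-\phi_w^{(r)}(Z_i)\|^2]=\E\cL$ for each $i$.

\subsection{Minimax optimality of LASE}\label{sec:lower}

Given $\rho\in(0,1]$, $\bar w\ge1$ and $\bl_1\ge\dots\ge\bl_r>\bl_{r+1}\ge0$, let $\mathcal C$ be the class of models in Definition~\ref{def:model} for which
\[
w^*\le\bar w,\qquad \tl_k\ge\bl_k\quad(k\le r),\qquad \tl_{r+1}\le\bl_{r+1}.
\]

\begin{thm}\label{thm:lower}
There are absolute constants $c,C_1>0$ for which the following holds. Suppose that $r\ge2$, $\bl_1\le\rho/2$, $\sum_{k=2}^r\bl_k\le\rho/32$ and $n(\bl_r-\bl_{r+1})^2\ge C_1\rho\bar w$. Then every estimator $\mathbf X=\mathbf X(\mathbf A,\mathbf W)$ satisfies
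\[
\sup_{\mathcal C}\E\cL(\mathbf X)\ge c\,\frac{\rho\bar w}{n}\sum_{k=1}^r\left\{\frac1{\bl_k}+\Big(\frac{\bl_k}{\bl_k-\bl_{r+1}}\Big)^2\right\}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. The class is empty unless $\sum_{k\le r}\bl_k\le\rho$, so the upper limits on the $\bl_k$ are necessary apart from their constants. Each summand of \eqref{eq:rate} decreases in $\tl_k$ and increases in $\tl_{r+1}$. Hence, once $n(\bl_r-\bl_{r+1})^2\ge C\rho\bar w\log n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax risk over $\mathcal C$ up to an absolute constant, and LASE attains it. This holds jointly in $n$, $r$, $\rho$, $\bar w$ and all the $\bl_k$.

\subsection{Locating the eigengap}\label{sec:gap}

From here on $f$ and $\mu$ are fixed, while $w$ depends on a parameter $\epsilon\to0$.

\begin{assumption}\label{a:smooth}
$\mathcal Z\subset\R^d$, the point $\zs$ is interior to $\mathcal Z$, $f_0:=f(\zs,\zs)>0$, and $\phi$ has a Fr\'echet derivative $\partial\phi:\R^d\to\ell_2$ at $\zs$.
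\end{assumption}

\begin{assumption}\label{a:moments}
For $Z\sim\mu_w$, $\E\|Z-\zs\|^2=O(\epsilon)$ and $\E\|Z-\zs\|^3=o(\epsilon)$.
\end{assumption}

These follow from the hypotheses of \citet[Thm.~3]{swr2026}, because continuous mixed partial derivatives of $f$ make $\phi$ continuously differentiable \citep[Lem.~4.34]{steinwart2008}. Let $\mathbf C_w$ be the covariance matrix of $\mu_w$, and define
\[
\mathbf G:=\partial\phi^\top\big\{I-f_0^{-1}\phi(\zs)\phi(\zs)^\top\big\}\partial\phi\in\R^{d\times d}.
\]
For smooth $f$ this equals $f_0\nabla_x\nabla_y^\top\log f(x,y)$ at $x=y=\zs$.

\begin{thm}\label{thm:gap}
Assume \textbf{A\ref{a:smooth}} and \textbf{A\ref{a:moments}}. As $\epsilon\to0$, we have $\tl_1\to f_0$ and
\[
\sum_{k=1}^d\big|\tl_{k+1}-\lambda_k(\mathbf C_w^{1/2}\mathbf G\mathbf C_w^{1/2})\big|+\sum_{k>d+1}\tl_k=o(\epsilon).
\]
In particular, if $\mathbf C_w\succeq c\epsilon I$ and $r=1+\rank\mathbf G$, then $\tl_2,\dots,\tl_r$ are $\Theta(\epsilon)$ and $\sum_{k>r}\tl_k=o(\epsilon)$.
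\end{thm}

The proof is in Appendix~\ref{app:gap}. No subsequence is needed, and the three candidate dimensions in Section~\ref{sec:background} are explained by two rank-one corrections. One turns $\partial\phi^\top\partial\phi$ into $\mathbf G$, and the other turns the second moments about $\zs$ into $\mathbf C_w$. If $f(x,x)$ is constant and $\mathbf C_w\succeq c\epsilon I$, the gap is at $d_{\rm loc}+1$, as \citet{swr2026} observed in simulations.

\subsection{The exact error under localisation}\label{sec:exact}

To obtain limits we specify the shape of the weights.

\begin{assumption}\label{a:profile}
$\mu$ has a bounded density $p$ that is continuous and positive at $\zs$, and
\[
w(x)\propto h(x)\,K\big((x-\zs)/\sqrt\epsilon\big).
\]
Here $h$ is continuous and positive with $h(\zs)=1$. The profile $K:\R^d\to[0,1]$ is measurable and radial, has essential supremum $1$, and satisfies $K(t)=O(\|t\|^{-d-4})$.
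\end{assumption}

Gaussian, exponential and top-hat weights are all allowed. Put $\kappa_0=\int K$ and $\kappa_2=\int Kt_1^2$, with integrals over $t\in\R^d$. By dominated convergence, \textbf{A\ref{a:moments}} holds, $w^*=O(\epsilon^{-d/2})$ and $\mathbf C_w/\epsilon\to(\kappa_2/\kappa_0)I$. Let $r=1+\rank\mathbf G$, and let $\gamma_1\ge\dots\ge\gamma_{r-1}$ be the positive eigenvalues of $\mathbf G$. Theorem~\ref{thm:gap} gives
\begin{equation}\label{eq:eigs}
\tl_{l+1}\sim\epsilon\gamma_l\kappa_2/\kappa_0\quad(1\le l<r),\qquad\sum_{k>r}\tl_k=o(\epsilon).
\end{equation}

The limiting error depends on the following functions of the profile. The strictly convex function
\[
F(s):=\frac1s\int\frac{K}{1-sK}=\sum_{j\ge1}s^{j-2}\int K^j,\qquad 0<s\le1,
\]
which may be infinite at $s=1$, has a unique minimiser $s_+$. Put $x_+=F(s_+)^{1/2}$. For $x\ge x_+$, let $s(x)\in(0,s_+]$ solve $F(s)=x^2$, and define
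\[
q(x):=\frac1x\int\frac{Kt_1^2}{1-s(x)K},\qquad\theta_c:=\frac1{q(x_+)}.
\]
The value $q(x_+)$ is finite, because $F(s_+)<\infty$ and $K\le1/2$ outside a ball. The function $q$ decreases continuously to $0$, with $q'<0$ on $(x_+,\infty)$. For $\theta>\theta_c$ let $x_\theta$ solve $\theta q(x_\theta)=1$, and set
\[
\Psi(\theta):=\begin{cases}
x_++\theta\kappa_2,&0\le\theta<\theta_c,\\[2pt]
x_\theta+\theta\kappa_2-2\big\{x_\theta\, q(x_\theta)/|q'(x_\theta)|\big\}^{1/2},&\theta>\theta_c.
\end{cases}
\]

\begin{thm}\label{thm:exact}
Assume \textbf{A\ref{a:smooth}}, \textbf{A\ref{a:profile}}, $f_0<1$ and $\mathbf G\ne0$, and let $r=1+\rank\mathbf G$. Put
\[
v=f_0(1-f_0),\qquad m=np(\zs)\epsilon^{d/2},\qquad\beta_n=\epsilon\sqrt{m/v}.
\]
Let $n\to\infty$ with $\epsilon\to0$ and $m/\log^4n\to\infty$. The following hold, with convergence of $\cL$ understood in probability.

\noindent 1) If $\beta_n\to\infty$, then
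\[
m\epsilon\,\cL\longrightarrow v\,\frac{\int K^2t_1^2}{\kappa_2^2}\sum_{l=1}^{r-1}\frac1{\gamma_l}.
\]

\noindent 2) If $\beta_n\to\beta\in[0,\infty)$ and no $\beta\gamma_l$ equals $\theta_c$, then
\[
\sqrt m\,\cL\longrightarrow\frac{\sqrt v}{\kappa_0}\sum_{l=1}^{r-1}\Psi(\beta\gamma_l).
\]

\noindent 3) $\cL/\epsilon\to0$ if and only if $n\epsilon^{(d+4)/2}\to\infty$.
\end{thm}

The proof is in Appendix~\ref{app:exact}. Placing every node at the single point $\phi_w^{(r)}(\zs)$ already gives error of order $\epsilon$, so part 3) says exactly when LASE resolves the patch. Part 2) describes the breakdown one direction at a time. When $0<\beta\gamma_l<\theta_c$, the proof shows that the computed eigenvectors are asymptotically orthogonal to the $l$-th local coordinate. Part 1) shows that the order of \eqref{eq:new} is attained by every model satisfying these assumptions. Its constant has the form of the variance of a slope estimate in local linear regression.

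\subsection{Gaussian and subgraph examples}\label{sec:examples}

\paragraph{Gaussian weights.}
The toy example of \citet{swr2026} satisfies \textbf{A\ref{a:profile}} with $K(t)=e^{-\|t\|^2/2}$ and $h=p(\zs)/p$. They obtain $\cL=O_P(n^{-1}\epsilon^{-3d-4}\log n)$. For $\epsilon\gg n^{-2/(d+4)}$, Theorems~\ref{thm:upper} and~\ref{thm:gap} give $\cL=O_P(n^{-1}\epsilon^{-d/2-1})$. If $f_0<1$ and $\mathbf G\neq0$, then more precisely
\[
\cL=\{1+o_P(1)\}\,\frac{f_0(1-f_0)\sum_l\gamma_l^{-1}}{2(4\pi)^{d/2}\,p(\zs)\,n\,\epsilon^{d/2+1}},
\]
and $\cL/\epsilon$ no longer vanishes at the scale $\epsilon\asymp n^{-2/(d+4)}$.

\paragraph{Subgraph embedding.}
If $K$ is the indicator of the unit ball, then $F(s)=\kappa_0/\{s(1-s)\}$ and $\theta_c=(d+2)/\sqrt{\kappa_0}$. Writing $\vartheta=\theta/\theta_c$,
\[
\Psi(\theta)=\sqrt{\kappa_0}\times\begin{cases}2+\vartheta,&\vartheta<1,\\ 2\vartheta+\vartheta^{-1}-2(\vartheta^2-\vartheta^{-2})^{1/2},&\vartheta>1.\end{cases}
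\]

\section{Discussion}\label{sec:discussion}

We have shown that LASE is minimax optimal over classes defined by the spectrum, the sparsity and the largest weight. Under localisation, we have found its embedding dimension, its limiting error and the smallest patch that it resolves.

\paragraph{Future work.}
\begin{itemize}
\item \textbf{Vanishing local noise.} Theorem~\ref{thm:exact} excludes $f(\zs,\zs)=1$, as occurs for an unscaled Gaussian kernel. Theorems~\ref{thm:upper} and~\ref{thm:gap} still apply, but a finer resolution may then be possible.
\item \textbf{Other estimators.} Theorem~\ref{thm:lower} is a worst-case statement, and Theorem~\ref{thm:exact} concerns LASE only. For a fixed smooth kernel, a method that uses edges to distant nodes might do better.
\item \textbf{Uniform bounds and learned weights.} Our results are in mean square, and our weights are functions of the latent positions. We have not treated the maximum error over nodes, or weights computed from the graph.
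\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Baik et~al.(2005)]{bbp2005} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.
\bibitem[Bandeira and van Handel(2016)]{bvh2016} A.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44, 2016.
\bibitem[Bandeira et~al.(2023)]{bbvh2023} A.~Bandeira, M.~Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234, 2023.
\bibitem[Bandeira et~al.(2024)]{bcsv2024} A.~Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453, 2024.
\bibitem[Barthelm\'e and Usevich(2021)]{barthelme2021} S.~Barthelm\'e and K.~Usevich. Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.}, 42, 2021.
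\bibitem[Benaych-Georges and Nadakuditi(2011)]{bgn2011} F.~Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227, 2011.
\bibitem[Bocchi et~al.(2026)]{bocchi2026} D.~Bocchi, G.~Biroli, C.~Cammarota and F.~Ricci-Tersenghi. Discontinuous BBP transitions. arXiv:2604.27992, 2026.
\bibitem[Brailovskaya and van Handel(2024)]{brailovskaya2024} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.}, 34, 2024.
\bibitem[Ferreira and Metz(2026)]{ferreira2026} L.~S. Ferreira and F.~L. Metz. BBP transition and the leading eigenvector of the spiked Wigner model with inhomogeneous noise. arXiv:2604.18523, 2026.
\bibitem[Gill and Levit(1995)]{gilllevit1995} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
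\bibitem[Jirak and Wahl(2020)]{jirakwahl2020} M.~Jirak and M.~Wahl. Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proc. Amer. Math. Soc.}, 148, 2020.
\bibitem[Lehner(1999)]{lehner1999} F.~Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.}, 121, 1999.
\bibitem[Lei(2021)]{lei2021} J.~Lei. Network representation using graph root distributions. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Liu et~al.(2026)]{liu2026} F.~Liu, K.~Wang and W.~Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.
\bibitem[O'Rourke et~al.(2018)]{orourke2018} S.~O'Rourke, V.~Vu and K.~Wang. Random perturbation of low rank matrices: improving classical bounds. \emph{Linear Algebra Appl.}, 540, 2018.
\bibitem[Pinelis(1994)]{pinelis1994} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
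\bibitem[Sansford et~al.(2026)]{swr2026} H.~Sansford, N.~Whiteley and P.~Rubin-Delanchy. Uncovering locally low-dimensional structure in networks by locally optimal spectral embedding. arXiv:2603.11965, 2026.
\bibitem[Stankewitz and Wahl(2026)]{stankewitz2026} B.~Stankewitz and M.~Wahl. Higher-order spectral perturbation expansions II: kernel matrices and manifold learning. arXiv:2606.16373, 2026.
\bibitem[Steinwart and Christmann(2008)]{steinwart2008} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem[Tang and Cape(2025)]{tangcape2025} M.~Tang and J.~Cape. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725, 2025.
\bibitem[Tang et~al.(2013)]{tang2013} M.~Tang, D.~Sussman and C.~Priebe. Universally consistent vertex classification for latent positions graphs. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Tran and Vu(2025)]{tranvu2025} P.~Tran and V.~Vu. Davis--Kahan theorem under a moderate gap condition. arXiv:2510.22393, 2025.
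\bibitem[Tsybakov(2009)]{tsybakov2009} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wahl(2022)]{wahl2022} M.~Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 58, 2022.
\bibitem[Xie and Xu(2020)]{xiexu2020} F.~Xie and Y.~Xu. Optimal Bayesian estimation for random dot product graphs. \emph{Biometrika}, 107, 2020.
\bibitem[Yan and Levin(2023)]{yanlevin2023} H.~Yan and K.~Levin. Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942, 2023.
\end{thebibliography}

\appendix

\section{Background about concentration inequalities}

We use three published inequalities. In (F2) and (F3), $N$ is a symmetric $n\times n$ matrix with zero diagonal and independent centred entries above it, satisfying $|N_{ij}|\le b$ and $\max_i\sum_j\E N_{ij}^2\le\varsigma^2$.

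\begin{description}
\item[(F1)] \citep[Thm.~3.4]{pinelis1994} Let $\xi_i$ be independent elements of a separable Hilbert space, with $\|\xi_i\|\le b$ and $\sum_i\E\|\xi_i\|^2\le\varsigma^2$. With probability at least $1-2e^{-t}$, $\|\sum_i(\xi_i-\E\xi_i)\|\le C(\varsigma\sqrt t+bt)$.
\item[(F2)] \citep[Cor.~3.12 and Rem.~3.13]{bvh2016} With probability at least $1-e^{-t}$, $\|N\|\le C(\varsigma+b\sqrt{t+\log n})$.
\item[(F3)] For each deterministic $D\succ0$, with probability at least $1-4/n$,
\[
\|N\|\le\lambda_1\big(D^{-1}+\E[NDN]\big)+C\big\{(b\varsigma)^{1/2}\log^{3/4}n+(b\varsigma^2)^{1/3}\log^{2/3}n+b\log n\big\}.
\]
This is the sharp matrix concentration theorem of \citet[Sec.~2.3.2]{brailovskaya2024}, with the norm of the free model bounded by the formula of \citet{lehner1999}; see \citet[Lem.~2.4]{bbvh2023}.
\end{description}

\section{Proofs and supporting results for Section~\ref{sec:upper}}\label{app:upper}

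Let $Y:\ell_2\to\R^n$ have rows $(w_i/n)^{1/2}\phi(Z_i)^\top$. Define the edge noise $E$ and the sampling error $\Delta$ by
\[
M:=n^{-1}\mathbf W^{1/2}\mathbf A\mathbf W^{1/2}=YY^\top+E,\qquad Y^\top Y=\cK_w+\Delta .
\]
Subscripts $1$ and $2$ denote blocks relative to the span of $v_1,\dots,v_r$ and its orthogonal complement. Thus $Y=[Y_1|Y_2]$ and $\cK_w=\diag(\Lambda,\cK_2)$, where $\Lambda=\diag(\tl_1,\dots,\tl_r)$ and $\|\cK_2\|=\tl_{r+1}$. Let $\hL=\diag(\hl_k)$ and $\hU$ contain the top $r$ eigenvalues and eigenvectors of $M$. With $\hat Y=\hU\hL^{1/2}$ we have $\cL=\min_Q\|\hat YQ-Y_1\|_F^2$. We also write
\begin{gather*}
\hat\delta_k=\hl_k-\tl_{r+1},\qquad\Gamma=\diag(\delta_k),\qquad\hG=\diag(\hat\delta_k),\qquad U=Y_1\Lambda^{-1/2},\\
\hat\Pi=\hU\hU^\top,\qquad a=Y^\top\hU,\qquad R=(Y_2a_2+E\hU)\hL^{-1/2}.
\end{gather*}

The next lemma is deterministic. Its first part is precise enough to give the constant in Theorem~\ref{thm:exact}.

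\begin{lem}\label{lem:det}
Suppose that $\delta_r>0$ and $\tau:=\|E\|+\|\Delta\|\le\delta_r/8$, and put $\alpha=2\tau/\delta_r$. Then
\begin{equation}\label{eq:sandwich}
\frac{\|(I-\hat\Pi)R\|_F^2}{1+\alpha}\le\cL\le\frac{\|R\|_F^2}{1-\alpha},
\end{equation}
and
\begin{equation}\label{eq:det}
\cL+\|a_2\|_F^2\le C\Big\{\|E\|^2\sum_{k\le r}\frac1{\tl_k}+\|\Delta_{21}\Lambda^{1/2}\Gamma^{-1}\|_F^2+\frac{\|Y^\top EY\|_F^2}{\tl_r\delta_r^2}\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Two applications of Weyl's inequality give $|\hl_k-\tl_k|\le\tau$ for $k\le r$. Hence $\hl_k/\tl_k\in[7/8,9/8]$, $\hat\delta_r\ge7\delta_r/8$ and $\tau/\hl_r\le\tau/\hat\delta_r\le1/7$. Moreover
\begin{equation}\label{eq:basic}
\|Y_2\|^2\le\tl_{r+1}+\tau\le\hl_r,\qquad\|U\|^2\le9/8,\qquad\|a\hL^{-1/2}\|^2\le8/7,
\end{equation}
where the last bound uses $a^\top a=\hL-\hU^\top E\hU$. Multiplying $M\hU=\hU\hL$ by $Y^\top$ gives
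\begin{equation}\label{eq:key}
a\hL-\cK_wa=\Delta a+Y^\top E\hU .
\end{equation}

\emph{Proof of \eqref{eq:sandwich}.} Put $O=a_1\hL^{-1/2}$ and $P=a_2\hL^{-1/2}$. By the lower block of \eqref{eq:key} and by \eqref{eq:basic},
\[
\hat\delta_r\|P\|\le\|P\hL-\cK_2P\|\le\sqrt{8/7}\,\|\Delta\|+\|E\|\le\sqrt{8/7}\,\tau .
\]
Since $O^\top O=I-P^\top P-\hL^{-1/2}\hU^\top E\hU\hL^{-1/2}$, the square matrix $O$ satisfies
\[
\|O^\top O-I\|\le\tfrac87(\tau/\hat\delta_r)^2+\tau/\hat\delta_r\le\alpha .
\]
By Pythagoras,
\[
\cL=\|(I-\hat\Pi)Y_1\|_F^2+\min_Q\|\hL^{1/2}Q-a_1^\top\|_F^2 .
\]
We have $\hat Y=M\hU\hL^{-1/2}=Y_1O+R$, so $(I-\hat\Pi)Y_1O=-(I-\hat\Pi)R$. The first term therefore lies between $(1+\alpha)^{-1}$ and $(1-\alpha)^{-1}$ times $\|(I-\hat\Pi)R\|_F^2$.

For the second term let $B=a_1^\top a_1=\hL-\hU^\top R\hL^{1/2}$. The polar decomposition of $a_1^\top$ and the scalar inequality $|\sqrt x-\sqrt y|\le|x-y|/\sqrt x$ bound this term by
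\[
\sum_k\|(\hl_k^{1/2}I-B^{1/2})e_k\|^2\le\sum_k\hl_k^{-1}\|(\hl_kI-B)e_k\|^2=\|\hat\Pi R\|_F^2 .
\]
This proves \eqref{eq:sandwich}.

\emph{Proof of \eqref{eq:det}.} By \eqref{eq:basic}, $\|R\|_F\le\|a_2\|_F+\|E\|\|\hL^{-1/2}\|_F$, so it suffices to bound $\|a_2\|_F$. As $\hl_kI-\cK_2\succeq\hat\delta_kI$, the lower block of \eqref{eq:key}, read column by column, gives
\begin{equation}\label{eq:three}
\|a_2\|_F\le\|\Delta_{21}a_1\hG^{-1}\|_F+\|\Delta_{22}a_2\hG^{-1}\|_F+\|Y_2^\top E\hU\hG^{-1}\|_F .
\end{equation}
The middle term is at most $\|a_2\|_F/7$.

The upper block of \eqref{eq:key} reads $a_1\hG-\Gamma a_1=(\Delta a)_1+Y_1^\top E\hU$. Therefore
\[
\Gamma\Lambda^{-1/2}a_1\hG^{-1}=U^\top\hU-\Lambda^{-1/2}(\Delta a)_1\hG^{-1}-U^\top E\hU\hG^{-1}.
\]
The function $x\mapsto\sqrt x/(x-\tl_{r+1})$ decreases on $(\tl_{r+1},\infty)$, so $\|a\hG^{-1}\|\le\sqrt{8/7}\,\hl_r^{1/2}/\hat\delta_r$. The last display thus has operator norm at most $\sqrt{9/8}+\sqrt{9/7}/7+\sqrt{9/8}/7<2$. It follows that the first term of \eqref{eq:three} is at most $2\|\Delta_{21}\Lambda^{1/2}\Gamma^{-1}\|_F$.

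In the third term of \eqref{eq:three}, substitute $\hU=(Ya+E\hU)\hL^{-1}$ and use \eqref{eq:basic}:
\[
\|Y_2^\top E\hU\hG^{-1}\|_F\le\frac{\sqrt{8/7}\,\|Y^\top EY\|_F+\|Y_2\|\|E\|^2\|\hL^{-1/2}\|_F}{\hl_r^{1/2}\hat\delta_r}
\le\frac{C\|Y^\top EY\|_F}{\tl_r^{1/2}\delta_r}+\frac{\|E\|\|\hL^{-1/2}\|_F}{7}.
\]
Inserting the three estimates in \eqref{eq:three} proves \eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\sigma^2=\rho w^*/n$ and $S=\sum_{k\le r}\tl_k^2/\delta_k^2\ge1$, and take $C_0$ large. Since $\delta_r\le\rho$, condition \eqref{eq:cond} implies $w^*t/n\le\rho/C_0$.

We apply (F1) to three sums over the latent positions, using $\|\phi\|^2\le\rho$ and $w^2\le w^*w$. The summands and admissible parameters are:
\[
\begin{array}{lll}
w_i/n, & b=w^*/n, & \varsigma^2=w^*/n;\\
n^{-1}w_i\phi(Z_i)\phi(Z_i)^\top, & b=\sigma^2, & \varsigma^2=\sigma^2;\\
n^{-1}w_i\phi(Z_i)\phi(Z_i)^\top\mathbf V_r\Lambda^{1/2}\Gamma^{-1},\quad & b=\sigma^2\tl_r^{1/2}/\delta_r\le\sigma/\sqrt t,\quad & \varsigma^2=\sigma^2S.
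\end{array}
\]
Hence, with probability at least $1-6e^{-t}$,
\[
\frac1n\sum_iw_i\le2,\qquad\|\Delta\|_F\le C\sigma\sqrt t,\qquad\|\Delta_{21}\Lambda^{1/2}\Gamma^{-1}\|_F\le C\sigma\sqrt{tS}.
\]

Condition on latent positions with these properties. The rows $y_i$ of $Y$ satisfy $\|y_i\|^2\le\sigma^2$ and $\sum_i\|y_i\|^2\le2\rho$. The diagonal entries of $E$ are at most $\sigma^2$ in absolute value. Its off-diagonal entries are centred and bounded by $w^*/n$, with variances at most $\rho w_iw_j/n^2$. By (F2) and \eqref{eq:cond}, with probability at least $1-e^{-t}$,
\[
\|E\|\le\sigma^2+C\big\{\sigma+(w^*/n)\sqrt{t+\log n}\big\}\le C\sigma .
\]
Next apply (F1) to $\sum_{i<j}E_{ij}(y_iy_j^\top+y_jy_i^\top)$, with $b=2\sigma^2w^*/n$ and $\varsigma^2=8\sigma^4$. The diagonal of $E$ contributes at most $2\sigma^2$ to $\|Y^\top EY\|_F$. So $\|Y^\top EY\|_F\le C\sigma^2\sqrt t$ with probability at least $1-2e^{-t}$.

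On all these events $\tau\le C\sigma\sqrt t\le\delta_r/8$, and Lemma~\ref{lem:det} applies. The last term of \eqref{eq:det} is at most $C\sigma^4t/(\tl_r\delta_r^2)\le C\sigma^2/\tl_r$. This proves \eqref{eq:new}.

Under the final hypothesis of the theorem, \eqref{eq:cond} holds for all $t\in[1,3\log n]$. Integrate the tail bound over this range and use $\cL\le4rw^*$ beyond it. This bounds $\E\cL$ by $C$ times \eqref{eq:rate}, plus $36rw^*n^{-3}$. The extra term is absorbed because $r\le n$ and \eqref{eq:rate} is at least $\sigma^2/\tl_1\ge w^*/n$.
\end{proof}

\section{Proofs and supporting results for Section~\ref{sec:lower}}\label{app:lower}

Assume the hypotheses of Theorem~\ref{thm:lower}. Write $m=n/\bar w$, $\bl=\bl_{r+1}$, $\delta=\bl_r-\bl$ and $\eta=C_1^{-1/2}$, which we take to be a sufficiently small absolute constant. Then
\begin{equation}\label{eq:small}
\sqrt{\rho/m}\le\eta\delta,\qquad r\le\rho/(16\bl_r)\le\eta\sqrt m/16 .
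\end{equation}
In both constructions below, $\mu$ gives mass $1-1/\bar w$ to an isolated point at which $\phi=0$ and $w=0$. Elsewhere $w=\bar w$, so it remains to specify $\mu_w$ and $\phi$. The loss is the same for any feature map of $f$, so we need not use Mercer coordinates.

\begin{lem}\label{lem:edges}
Every estimator satisfies $\sup_{\mathcal C}\E\cL(\mathbf X)\ge c(\rho/m)\sum_{k=2}^r1/\bl_k$.
\end{lem}

\begin{proof}
Under $\mu_w$, let $\xi_2,\dots,\xi_r$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has variance $1/3-2/\pi^2>1/8$ and Fisher information $\pi^2$. Put
\[
\phi=\big((\rho/2)^{1/2},(8\bl_2)^{1/2}\xi_2,\dots,(8\bl_r)^{1/2}\xi_r\big).
\]
Then $f\in[\rho/4,3\rho/4]$ on the support of $\mu_w$, the operator $\cK_w$ is diagonal of rank $r$, and the model belongs to $\mathcal C$.

Condition on the set of nodes with positive weight. Its size $n_1$ lies in $[m/2,2m]$ with probability at least $1/2$, by Chebyshev's inequality and \eqref{eq:small}; assume that it does. Let $\xi_{\cdot k}\in\R^{n_1}$ collect the $k$-th coordinates of these nodes. Let $\Pi$ project onto the column space of the corresponding rows of $\mathbf X$. Whatever the orthogonal alignment,
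\[
\cL(\mathbf X)\ge\frac8m\sum_{k=2}^r\bl_k\|(I-\Pi)\xi_{\cdot k}\|^2 .
\]
Let $g(\xi,\mathbf A)$ be the joint density. It vanishes on the boundary of the cube, and $\Pi$ depends only on $\mathbf A$. Integration by parts therefore gives
\[
-\E\big\langle(I-\Pi)\xi_{\cdot k},\nabla_{\xi_{\cdot k}}\log g\big\rangle=\E\operatorname{tr}(I-\Pi)\ge n_1-r\ge m/4 .
\]
Given $\xi$, the scores of the edges are independent and centred, and $f(1-f)\ge\rho/16$. Together with \eqref{eq:small}, this yields
\[
\E\|\nabla_{\xi_{\cdot k}}\log g\|^2\le n_1\big(\pi^2+1024\,n_1\bl_k^2/\rho\big)\le Cm^2\bl_k^2/\rho .
\]
By Cauchy--Schwarz, $\E\|(I-\Pi)\xi_{\cdot k}\|^2\ge c\rho/\bl_k^2$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:sampling}
Let $\cI=\{k:2\le k\le r,\ \bl_k\le2\bl\}$. Every estimator, even one that also observes $Z_1,\dots,Z_n$, satisfies $\sup_{\mathcal C}\E\cL(\mathbf X)\ge c(\rho/m)\sum_{k\in\cI}\bl_k^2/(\bl_k-\bl)^2$.
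\end{lem}

\begin{proof}
We may suppose that $\cI\ne\emptyset$, so that $\delta\le\bl\le\rho/32$. Put $J=\lfloor\rho/(8\bl)\rfloor$. Then $\rho/16\le J\bl\le\rho/8$, and $r+J\le\eta\sqrt m$ by \eqref{eq:small}.

\emph{The models.} Define a law $\nu_0$ for $(\xi,\zeta)\in\R^r\times\R^J$ with the following independent components. The coordinate $\xi_1$ equals $1$. The subvector $\xi_{\cI}$ is uniform on $\{\pm|\cI|^{1/2}e_k:k\in\cI\}$. The remaining $\xi_k$ are uniform signs. The vector $\zeta$ is uniform on $\{\pm J^{1/2}e_j:j\le J\}$. The second moment matrix of $\nu_0$ is the identity. Put
\[
L=\diag(\rho/2,\bl_2,\dots,\bl_r),\qquad\phi=(L^{1/2}\xi,\ \bl^{1/2}\zeta).
\]
The coordinates of $\phi$ after the first have squared norm at most $\rho/16+\rho/8$, so $f\in[0,\rho]$.

Let $S$ be a $J\times r$ matrix with entries $\pm1$ in the columns indexed by $\cI$ and zeros elsewhere. Let $\mu_w=\nu_S$ have density $1+b\,\zeta^\top S\xi$ with respect to $\nu_0$, where $b=1/(4\sqrt m)$. This density is within $b(|\cI|J)^{1/2}\le\eta$ of $1$. By symmetry of $\zeta$ under $\nu_0$, the law $\nu_S$ has $\E\xi\xi^\top=I$, $\E\zeta\zeta^\top=I$ and $\E\zeta\xi^\top=bS$. Thus
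\[
\cK_w=\begin{pmatrix}L&B^\top\\B&\bl I\end{pmatrix},\qquad B=b\bl^{1/2}SL^{1/2},\qquad\|B\|\le b\bl(2|\cI|J)^{1/2}\le b\rho\le\eta\delta .
\]
The Courant--Fischer theorem shows that each of these models belongs to $\mathcal C$.

\emph{The leading eigenspace.} Let $\Pi=\mathbf V_r\mathbf V_r^\top$, $\Gamma=L-\bl I$ and $D_S=B\Gamma^{-1}$. The quantity
\[
D^2:=\|D_S\|_F^2=b^2J\bl\sum_{k\in\cI}\bl_k/(\bl_k-\bl)^2
\]
does not depend on $S$. The blocks $V_1,V_2$ of $\mathbf V_r$ satisfy $BV_1=V_2\diag(\tl_k-\bl)$, so $\|V_2\|\le\eta$. Consequently $\|\Pi_{22}\|\le\eta^2$ and $\Pi_{11}\succeq I/2$. It follows that $\Pi_{21}^\top\Pi_{21}=\Pi_{11}(I-\Pi_{11})\succeq(I-\Pi_{11})^2$. Since $\Pi$ commutes with $\cK_w$, we have $B\Pi_{11}=\Pi_{21}\Gamma+\Pi_{22}B$. Hence
\[
\|\Pi_{21}-D_S\|_F=\|B(I-\Pi_{11})\Gamma^{-1}+\Pi_{22}D_S\|_F\le\eta\|\Pi_{21}\|_F+\eta^2D .
\]
For small $\eta$ this implies $\|\Pi_{21}-D_S\|_F\le D/16$.

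\emph{Reduction to estimating $S$.} The matrix $Y$ of Appendix~\ref{app:upper} is observed. Let $\mathcal G$ be the event $Y^\top Y\succeq(\bl/2)I$. The weighted empirical second moment matrix of $(\xi,\zeta)$ has mean within $\eta$ of $I$ in operator norm. Its mean squared Frobenius deviation is at most $(r+J)^2/m\le\eta^2$. Thus $\mathbb P(\mathcal G^c)\le1/8$ for every $S$.

On $\mathcal G$, let $Y^+$ be the pseudoinverse of $Y$, and let $\Pi'$ be a rank-$r$ projection whose range contains the columns of $Y^+\mathbf W^{1/2}\mathbf X$. For any vectors $x,u$ we have $\|x-Yu\|^2\ge(\bl/2)\|Y^+x-u\|^2$. Therefore
\[
\cL(\mathbf X)\ge\frac\bl2\|(I-\Pi')\mathbf V_r\|_F^2=\frac\bl4\|\Pi'-\Pi\|_F^2\ge\frac\bl2\|\Pi'_{21}-\Pi_{21}\|_F^2 .
\]

\emph{Assouad's argument.} If $S$ and $S'$ differ in one sign, then $\chi^2(\nu_S\|\nu_{S'})\le8b^2$. The law of $\mathbf A$ given the latent positions does not depend on $S$. The two laws of the data therefore have Kullback--Leibler divergence at most $8b^2m=1/2$, and total variation distance at most $1/2$ by Pinsker's inequality.

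Draw $S$ uniformly. For each $j\le J$ and $k\in\cI$, any guess of $S_{jk}$ is wrong with probability at least $1/4$. So with probability at least $1/8$, the event $\mathcal G$ occurs and $S_{jk}(\Pi'_{21})_{jk}\le0$. Summing over the entries gives $\E[\mathbf 1_{\mathcal G}\|\Pi'_{21}-D_S\|_F^2]\ge D^2/8$. Hence
\[
\E\cL(\mathbf X)\ge\frac\bl2\Big(\frac{D^2}{16}-\frac{D^2}{256}\Big).
\]
The lemma follows from $b^2=1/(16m)$, $J\bl\ge\rho/16$ and $\bl\ge\bl_k/2$ for $k\in\cI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The summand with $k=1$ is at most the summand with $k=2$. For $k\ge2$ outside $\cI$ we have $\bl_k^2/(\bl_k-\bl)^2\le4\le1/\bl_k$. The result now follows by averaging the bounds of Lemmas~\ref{lem:edges} and~\ref{lem:sampling}.
\end{proof}

\section{Proof for Section~\ref{sec:gap}}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $\phi(x)=\phi(\zs)+\partial\phi\,(x-\zs)+\rem(x)$. Since $\phi$ is bounded and differentiable at $\zs$, for each $\eta>0$ there is a constant $C_\eta$ with $\|\rem(x)\|^2\le\eta\|x-\zs\|^2+C_\eta\|x-\zs\|^3$ on $\mathcal Z$. By \textbf{A\ref{a:moments}},
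\begin{equation}\label{eq:rem}
\int\|\rem\|^2\,\mathrm d\mu_w=o(\epsilon).
\end{equation}
Define $T,T_0:\ell_2\to L_2(\mu_w)$ by $Tu=\langle u,\phi\rangle$ and $T_0u=\langle u,\phi-\rem\rangle$. Then $T^*T=\cK_w$. Let $\lambda_k^0$ be the eigenvalues of $T_0^*T_0$, which has rank at most $d+1$. Mirsky's inequality for singular values gives
\begin{equation}\label{eq:mirsky}
\sum_k\big\{\tl_k^{1/2}-(\lambda_k^0)^{1/2}\big\}^2\le\|T-T_0\|_F^2=o(\epsilon).
\end{equation}

We have $T_0^*T_0=bb^\top+S$, where $b=\int(\phi-\rem)\,\mathrm d\mu_w\to\phi(\zs)$ and $S=\partial\phi\,\mathbf C_w\partial\phi^\top$ has norm $O(\epsilon)$. In particular $\lambda_1^0\to f_0$. Let $\Pi$ project onto the orthogonal complement of $b$. Relative to $b$ and this complement, $T_0^*T_0$ has diagonal blocks $\|b\|^2+O(\epsilon)$ and $\Pi S\Pi$. Its off-diagonal part has norm $O(\epsilon)$, so it lies between $\pm\diag(\|b\|^2/2,C\epsilon^2I)$ in the semidefinite order. Hence, for $1\le k\le d$,
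\[
\lambda_{k+1}^0=\lambda_k(\Pi S\Pi)+O(\epsilon^2)=\lambda_k\big(\mathbf C_w^{1/2}\partial\phi^\top\Pi\,\partial\phi\,\mathbf C_w^{1/2}\big)+O(\epsilon^2).
\]
Since $\partial\phi^\top\Pi\,\partial\phi\to\mathbf G$, this equals $\lambda_k(\mathbf C_w^{1/2}\mathbf G\mathbf C_w^{1/2})+o(\epsilon)$. Finally $\sum_{k\ge2}\lambda_k^0=O(\epsilon)$, so \eqref{eq:mirsky} and Cauchy--Schwarz give $\sum_{k\ge2}|\tl_k-\lambda_k^0|=o(\epsilon)$ and $\tl_1\to f_0$. The last assertion follows from $c\epsilon\lambda_k(\mathbf G)\le\lambda_k(\mathbf C_w^{1/2}\mathbf G\mathbf C_w^{1/2})\le C\epsilon\lambda_k(\mathbf G)$.
\end{proof}

\section{Proofs and supporting results for Section~\ref{sec:exact}}\label{app:exact}

We assume the hypotheses of Theorem~\ref{thm:exact} and use the matrices of Appendix~\ref{app:upper}. Limits of random quantities are in probability. Rotate $\R^d$ so that $\mathbf G=\diag(\gamma_1,\dots,\gamma_{r-1},0,\dots,0)$.

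Put $T_i=(Z_i-\zs)/\sqrt\epsilon$ and $k_i=h(Z_i)K(T_i)$. Uniformly in $Z_i$, we have $k_i\le1+o(1)$ and $k_i(1+\|T_i\|)^2\le C$. If $\chi$ is continuous near $[0,1]$ with $|\chi(k)|\le Ck$, and $|g(t)|\le C(1+\|t\|)^2$, then
\begin{equation}\label{eq:lln}
\frac1m\sum_i\chi(k_i)g(T_i)\to\int\chi(K)\,g .
\end{equation}
Indeed, the mean converges by dominated convergence and the variance is $O(1/m)$. In the same way,
\[
\frac{w_i}n=\frac{c_nk_i}{\sqrt{vm}},\qquad\text{where}\quad c_n:=\frac{\sqrt{vm}}{n\E k_1}\sim\frac{\sqrt{v/m}}{\kappa_0}.
\]
Let $N$ be the off-diagonal part of $E/c_n$, so that $\|E/c_n-N\|=O(m^{-1/2})$. Given the latent positions, its entries above the diagonal are independent and centred, with
\begin{equation}\label{eq:entries}
|N_{ij}|\le C\sqrt{\frac{k_ik_j}m},\qquad\E N_{ij}^2=\frac{k_ik_j}m\,v_{ij},\qquad|v_{ij}-1|\le C\sqrt\epsilon\,(\|T_i\|+\|T_j\|).
\end{equation}
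The last bound holds because $\|\phi(x)-\phi(\zs)\|\le C\|x-\zs\|$. For $0\le l\le d$, let $y_l\in\R^n$ have entries $(k_i/m)^{1/2}T_{il}$, with the conventions $T_{i0}=1$ and $t_0=1$.

The following lemma is proved by Wigner's moment method together with (F3).

\begin{lem}\label{lem:noise}
We have $\|N\|\to x_+$, and $\lambda_k(N)\to x_+$ for each fixed $k$. For $x>x_+$,
\[
\big(y_l^\top(xI-N)^{-1}y_{l'}\big)_{0\le l,l'\le d}\to\diag\big(xs(x),q(x),\dots,q(x)\big).
\]
For $l,l'\ge1$, $y_l^\top N^2y_{l'}\to\mathbf 1\{l=l'\}\,\kappa_0\int K^2t_1^2$.
\end{lem}

\begin{proof}
Expectations here are conditional on the latent positions.

\emph{Upper bound on the norm.} Fix $s\in(0,1)$, and put $x=F(s)^{1/2}$ and $D=\diag(1/\{x(1-sk_i)\})$. The matrix $D^{-1}+\E[NDN]$ is diagonal. By \eqref{eq:lln} and \eqref{eq:entries}, its $i$-th entry is
\[
x(1-sk_i)+k_i\,sF(s)/x+o_P(1)=x+o_P(1),
\]
uniformly in $i$. Apply (F3) with $b=O(m^{-1/2})$ and $\varsigma=O_P(1)$. Its error terms vanish because $m/\log^4n\to\infty$. Taking the infimum over $s$ gives $\|N\|\le x_++o_P(1)$.

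\emph{Moments.} For even $j$, let $g_j(t)$ be the sum, over rooted plane trees with $j/2$ edges, of
\[
K(t)^{\deg(\mathrm{root})}\prod_{u\ne\mathrm{root}}\int K^{\deg u}.
\]
Let $g_j=0$ for odd $j$. We claim that
\begin{equation}\label{eq:moments}
y_l^\top N^jy_{l'}\to\int Kg_j\,t_lt_{l'},\qquad\frac1m\sum_ik_i(N^j)_{ii}\to\int Kg_j .
\end{equation}
For $j=0$ this is \eqref{eq:lln}. For $j\ge1$, expand either quantity over walks of length $j$. By \eqref{eq:entries}, each term is at most $Cm^{-1-j/2}\prod_ik_i(1+\|T_i\|)$ in absolute value, where the product is over the distinct vertices visited. By \eqref{eq:lln}, the walks with $V$ vertices contribute $O_P(m^{V-1-j/2})$ in total.

A term has non-zero expectation only if each of its edges is used at least twice. This forces $V\le j/2+1$, with equality exactly for the closed walks that trace the contour of a plane tree. For these walks, replacing each $v_{ij}$ by $1$ costs $O_P(\sqrt\epsilon)$, and allowing labels to coincide costs $O_P(1/m)$. The sum then factorises over the vertices, and \eqref{eq:lln} gives the stated limits for the expectations.

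Two terms are correlated only if their walks share an edge and each edge of the union is used at least twice. The union then has at most $j+1$ vertices. So the variances are $O_P(m^{j+1}m^{-2-j})=O_P(1/m)$, which proves \eqref{eq:moments}. The case $j=2$ is the last assertion of the lemma.

\emph{The edge and the resolvent.} For $x>0$ put $\bar s(x)=\sum_jx^{-j-2}\int Kg_j\in(0,\infty]$. Splitting a tree at its root gives
\begin{equation}\label{eq:tree}
\sum_{j\ge0}g_j(t)x^{-j}=\sum_{j\ge0}\{K(t)\bar s(x)\}^j .
\end{equation}
Multiply by $K$ and integrate. Since $K$ has essential supremum $1$, we find that $\bar s(x)\le1$ and $F(\bar s(x))=x^2$ whenever $\bar s(x)$ is finite.

The numbers $m^{-1}\sum_ik_i(N^j)_{ii}$ are the moments of a positive measure that gives mass at most $2/m$ to each eigenvalue of $N$, counted with multiplicity. By \eqref{eq:moments} and the norm bound, this measure converges weakly to a symmetric measure whose support has right end $x'\le x_+$. For $x>x'$ the series $\bar s(x)$ converges, so $x^2=F(\bar s(x))\ge x_+^2$. Thus $x'=x_+$. Every neighbourhood of $x_+$ therefore contains a diverging number of eigenvalues, which proves the first assertion.

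On $(x_+,\infty)$ the function $\bar s$ is continuous, vanishes at infinity and never equals $s_+$. Hence $\bar s(x)=s(x)$ there. Sum the Neumann series for $(xI-N)^{-1}$, whose tail is controlled by the norm bound, using \eqref{eq:moments} and \eqref{eq:tree}. The limit of the $(l,l')$ entry is $x^{-1}\int Kt_lt_{l'}/\{1-s(x)K\}$. Radial symmetry gives the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, part 1)]
By \eqref{eq:eigs} and $m\epsilon^2\to\infty$, condition \eqref{eq:cond} eventually holds with $\rho=1$ for every fixed $t$. The proof of Theorem~\ref{thm:upper} gives
\[
\tau=O_P(m^{-1/2})=o_P(\epsilon),\qquad\cL+\|a_2\|_F^2=O_P\{1/(m\epsilon)\}.
\]
Hence $\alpha\to0$ in \eqref{eq:sandwich}. Also $\|Y_2\|^2=o_P(\epsilon)$, so $\|Y_2a_2\hL^{-1/2}\|_F=o_P\{(m\epsilon)^{-1/2}\}$.

Let $Q$ attain $\cL$ and put $U'=\hat YQ\Lambda^{-1/2}$. Since $\cL$ and $\tau$ are $o_P(\tl_r)$, we have $U'=U+o_P(1)$ and $U^\top U=I+o_P(1)$. It follows that
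\[
\hU\hL^{-1/2}Q=U'(U'^\top U')^{-1}\Lambda^{-1/2}=\{U+o_P(1)\}\Lambda^{-1/2},\qquad\hat\Pi=UU^\top+o_P(1).
\]
The entries of $E$ are $O(1/m)$ and $U$ depends only on the latent positions, so a conditional second moment bound gives $\|U^\top EU\|_F=O_P(1/m)$. Consequently both $RQ$ and $(I-\hat\Pi)RQ$ equal $EU\Lambda^{-1/2}+o_P\{(m\epsilon)^{-1/2}\}$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:linear}
\cL=\sum_{k=1}^r\|EUe_k\|^2/\tl_k+o_P\{1/(m\epsilon)\}.
\end{equation}
The term $k=1$ is $O_P(1/m)$, which is negligible.

The vector $Ue_k$ has entries $(w_i/n)^{1/2}u_k(Z_i)$, where the functions $u_k=\tl_k^{-1/2}\langle v_k,\phi\rangle$ are orthonormal in $L_2(\mu_w)$. In that space $u_1$ is within $o(1)$ of the constant $\pm1$, because $\int\|\phi-\phi(\zs)\|^2\mathrm d\mu_w\to0$ and $\tl_1\to f_0$. For $2\le k\le r$, \eqref{eq:rem} and \eqref{eq:eigs} show that $u_k$ is within $o(1)$ of an affine function of $t=(x-\zs)/\sqrt\epsilon$. Under $\mu_w$, the variable $t$ has mean $o(1)$ and covariance $(\kappa_2/\kappa_0)I+o(1)$. Orthonormality therefore gives $u_k=(\kappa_0/\kappa_2)^{1/2}\omega^\top t+o(1)$ for a deterministic unit vector $\omega$ depending on $k$ and $\epsilon$.

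By Markov's inequality, $Ue_k=\kappa_2^{-1/2}\sum_{l\ge1}\omega_ly_l+o_P(1)$. Lemma~\ref{lem:noise} now yields
\[
c_n^{-2}\|EUe_k\|^2\to(\kappa_0/\kappa_2)\int K^2t_1^2 .
\]
Substituting this and \eqref{eq:eigs} in \eqref{eq:linear} proves part 1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, parts 2) and 3)]
Suppose that $\beta_n\to\beta<\infty$, so that $\epsilon/c_n\to\kappa_0\beta$. Put $\theta_l=\beta\gamma_l$. Let $x_l=x_{\theta_l}$ if $\theta_l>\theta_c$, and $x_l=x_+$ otherwise. Let $(\hat x_k,\hat u_k)_{k\le n}$ be the ordered eigenpairs of $M/c_n$. Only Step~3 uses the hypothesis $\theta_l\ne\theta_c$.

\emph{Step 1: reduction to a spiked matrix.} Put $e=\phi(\zs)/\sqrt{f_0}$ and
\[
\psi=c_n^{-1/2}Ye=(m/v)^{1/4}\{f_0^{1/2}y_0+o_P(1)\},\qquad X=\big[\theta_1^{1/2}y_1|\cdots|\theta_{r-1}^{1/2}y_{r-1}\big].
\]
Then $\|\psi\|\to\infty$ and $\|X\|_F^2\to\kappa_2\sum_l\theta_l$. The non-zero columns of $(I-ee^\top)\partial\phi$ are orthogonal, with squared norms $\gamma_l$. Choose an orthonormal basis of $\ell_2$ that starts with $e$ and these columns, normalised. By \eqref{eq:rem}, in this basis $c_n^{-1/2}Y=[\psi|X|0]+o_P(1)$ in Frobenius norm, with no error in the first column. Therefore
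\[
M/c_n=\psi\psi^\top+XX^\top+N',\qquad\|N'-N\|\to0 .
\]
As $\|XX^\top+N'\|=O_P(1)$, we have $\hat x_1=\|\psi\|^2+O_P(1)$ and, for a suitable sign, $\hat u_1=\psi/\|\psi\|+O_P(\|\psi\|^{-2})$. Hence $\hat x_1^{1/2}\hat u_1=\psi+o_P(1)$. For $2\le k\le r$ we have $\lambda_k(N')\le\hat x_k\le\|XX^\top+N'\|$. So the remaining columns $X'=[\hat x_2^{1/2}\hat u_2|\cdots|\hat x_r^{1/2}\hat u_r]$ of $c_n^{-1/2}\hat Y$ are $O_P(1)$.

The Procrustes distance, given by $\dist(A,B)^2=\|A\|_F^2+\|B\|_F^2-2\|A^\top B\|_\star$, is a pseudometric. It is unchanged by appending zero columns or multiplying on the right by an orthogonal map. By \eqref{eq:eigs}, $\E\|Y_2\|_F^2=o(c_n)$. It follows that
\[
(\cL/c_n)^{1/2}=\dist([\psi|X'],[\psi|X])+o_P(1).
\]
The distance on the right is at most $\dist(X',X)=O_P(1)$. Since $\|\psi\|\to\infty$, a matrix $Q$ attaining it has first row $e_1^\top+o_P(1)$. Thus $Q=\diag(1,Q')+o_P(1)$ with $Q'$ orthogonal. Both $X'$ and $X$ are asymptotically orthogonal to $\psi/\|\psi\|$, the latter because $y_0^\top y_l\to0$. Projecting $[\psi|X']Q-[\psi|X]$ off $\psi$ gives the reverse inequality up to $o_P(1)$. We conclude that
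\begin{equation}\label{eq:reduced}
\cL/c_n=\|X'\|_F^2+\|X\|_F^2-2\|X^\top X'\|_\star+o_P(1).
\end{equation}

\emph{Step 2: eigenvalues.} Put $B=[\psi/\|\psi\|\,|\,X]$ and $D=\diag(\|\psi\|^{-2},I)$. Fix $x>x_+$ different from every $x_l$. By Lemma~\ref{lem:noise},
\[
H:=B^\top(xI-N')^{-1}B\to\diag\big(xs(x)/\kappa_0,\ \theta_1q(x),\dots,\theta_{r-1}q(x)\big).
\]
Take the two Schur complements of $\left(\begin{smallmatrix}xI-N'&B\\B^\top&D\end{smallmatrix}\right)$. When $x>\|N'\|$, they show that the number of $\hat x_k$ above $x$ equals the number of negative eigenvalues of $D-H$. With probability tending to one, this number is $1+\#\{l:\theta_lq(x)>1\}$. Together with $\hat x_k\ge\lambda_k(N')\to x_+$, this proves that
\begin{equation}\label{eq:outliers}
\hat x_{l+1}\to x_l\quad(1\le l<r),\qquad\hat x_{r+1}\to x_+ .
\end{equation}

\emph{Step 3: overlaps.} The Woodbury identity gives $B^\top(xI-M/c_n)^{-1}B=H+H(D-H)^{-1}H$. Put $b_k=X^\top\hat u_k$, so that $\sum_k\|b_k\|^2=O_P(1)$. The lower right block of this identity yields
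\begin{equation}\label{eq:woodbury}
\sum_{k=1}^n\frac{b_kb_k^\top}{x-\hat x_k}\to\diag\Big(\frac{\theta_lq(x)}{1-\theta_lq(x)}\Big)_{1\le l<r}.
\end{equation}
Fix $z\in\{x_1,\dots,x_{r-1}\}$. Put $x=z+\eta$ in \eqref{eq:woodbury}, multiply by $\eta$, and let first $n\to\infty$ and then $\eta\downarrow0$. Eigenvalues that stay away from $z$ contribute $O_P(\eta)$. If $z>x_+$, then \eqref{eq:outliers} gives
\[
\sum_{l:\,x_l=z}b_{l+1}b_{l+1}^\top\to\frac{q(z)}{|q'(z)|}\diag\big(\mathbf 1\{x_l=z\}\big)_l .
\]
If $z=x_+$, the right side of \eqref{eq:woodbury} stays bounded as $\eta\downarrow0$, because no $\theta_l$ equals $\theta_c$. All terms on the left with $\hat x_k<x$ are positive semidefinite. Hence $b_{l+1}\to0$ whenever $x_l=x_+$. Combining the two cases,
\[
X^\top X'X'^\top X=\sum_{k=2}^r\hat x_kb_kb_k^\top
\]
converges to the diagonal matrix whose $l$-th entry is $x_lq(x_l)/|q'(x_l)|$ if $\theta_l>\theta_c$, and $0$ otherwise. The trace of its square root is the limit of $\|X^\top X'\|_\star$. Part 2) now follows from \eqref{eq:reduced} and \eqref{eq:outliers}.

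\emph{Step 4: the threshold.} The condition $n\epsilon^{(d+4)/2}\to\infty$ is equivalent to $\beta_n\to\infty$. If it holds, part 1) gives $\cL/\epsilon=O_P(\beta_n^{-2})\to0$. If it fails, pass to a subsequence along which $\beta_n\to\beta<\infty$. By \eqref{eq:reduced}, \eqref{eq:outliers} and $\|X^\top X'\|_\star\le\|X\|_F\|X'\|_F$,
\[
\cL/c_n\ge\Big\{\Big(\sum_lx_l\Big)^{1/2}-\Big(\kappa_2\sum_l\theta_l\Big)^{1/2}\Big\}^2+o_P(1).
\]
Since $\theta_lq(x_l)\le1$ and $q(x)>\kappa_2/x$, we have $\kappa_2\theta_l<x_l$ for every $l$, so the constant on the right is positive. As $\epsilon/c_n$ is bounded, $\cL/\epsilon$ does not tend to zero. This proves part 3).
\end{proof}

\end{document}
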